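# Uncertainty Quantification from the Tails of Sparse Deep Learning Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-and-slab deep ReLU networks are known to satisfy Bernstein–von Mises theorems for the mean and the squared norm of a regression function. We study other functionals in regression with standard Gaussian noise and $p$ covariates. Credible intervals are not uniformly valid for any weighted average whose weight is bounded and stays away from the constants. For weights of Hölder smoothness $\beta<p/2$, the posterior can miss the truth by polynomially more than $n^{-1/2}$.

We show that the same posterior nevertheless contains efficient inference, in its tails. The Gaussian law that matches the posterior Laplace transform of the rescaled functional at the two points $\pm n^\tau$, $0<\tau\le1/2$, has the efficient centre and variance under the following conditions. For a fixed design, an $\alpha$-smooth truth and a sparse prior of width of order $n^2$, it suffices that $\beta>p/2$ or $\tau>p/(2\alpha+p)$. The conclusion can fail when both inequalities are reversed. For the Poisson width prior of Wang and Ročková, it suffices that both hold.

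For $\alpha>p/2$ and a narrower range of $\tau$, the result extends to smooth non-linear functionals and to unknown weights. In particular, consider an average treatment effect with $d$ confounders, overlap, a known bound on the regression function and a $\beta$-smooth propensity score. With a suitable $\tau$, the wide prior gives efficient inference whenever $\alpha>d/2$ and $(2\alpha+d)(2\beta+d)>4d^2$. The propensity score is neither modelled nor estimated.

## 1 Introduction

Deep networks are often fitted in studies whose target is a single number, such as a population average or a treatment effect. Their accuracy for the whole regression surface is well understood, both for least squares (Schmidt-Hieber, 2020) and for Bayesian posteriors (Polson and Ročková, 2018; Castillo and Egels, 2025). Inference about one number asks for more, because the bias due to regularization must be negligible on the scale $n^{-1/2}$.

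The usual Bayesian guarantee is a semi-parametric Bernstein–von Mises (BvM) theorem. It says that the posterior of the functional is approximately Gaussian, with an efficient centre and the efficient variance. Wang and Ročková (2020), henceforth WR20, used the method of Castillo and Rousseau (2015) to obtain such theorems for the unweighted mean and the squared norm under sparse deep ReLU priors. They left general linear functionals open, subject to a *no-bias* condition, and proposed treatment effects as an application.

We show that the BvM theorem does not extend to these functionals, and that valid inference can still be read from their posteriors. The bulk of the posterior may be polynomially biased while its two tails are balanced about an efficient estimator, to precision $o(n^{-1/2})$. The resulting confidence interval is a function of the marginal posterior of the functional alone.

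Bias under adaptive priors is known in other models (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015). The established remedies bring in the influence function. Ray and van der Vaart (2020) build an estimated propensity score into the prior. Breunig, Liu and Yu (2025) adjust both the prior and the posterior, and Yiu et al. (2025) correct posterior draws. Rosa (2026) gives another route to BvM theorems through Stein's method. For networks, Franssen and Szabó (2022) and Ohn (2026) construct inflated or corrected credible balls for the whole function.

Posterior moderate deviations were studied by Eichelsbacher and Ganesh (2002), and our construction is related in spirit to profile likelihood (Murphy and van der Vaart, 2000). We know of no earlier result that recovers semi-parametric efficiency from the tails of a posterior that violates the BvM theorem.

We observe
$$Y_i=f_0(x_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,1),\qquad x_i\in\mathcal X\subset[0,1]^p. \tag{1.1}$$
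The design is fixed, except in Section 3.3. We write $\langle f,g\rangle=\sum_i f(x_i)g(x_i)$ and $|f|^2=\langle f,f\rangle$, without dividing by $n$. Supremum norms are taken over $\mathcal X$.

Our functionals satisfy $\Psi(f)-\Psi(f_0)\approx\langle a,f-f_0\rangle/n$ for a weight $a$, which may be unknown. The efficient centre and variance are
$$\hat\Psi=\Psi(f_0)+\langle a,\epsilon\rangle/n,\qquad V=|a|^2/n.$$
Define
$$\Lambda(t)=\log \mathbb E^\Pi\big[e^{t\sqrt n\,\Psi(f)}\mid Y\big],\qquad
\psi_t=\frac{\Lambda(t)-\Lambda(-t)}{2t\sqrt n},\qquad V_t=\frac{\Lambda(t)+\Lambda(-t)}{t^2}. \tag{1.2}$$
Then $N(\psi_t,V_t/n)$ is the Gaussian law for $\Psi(f)$ that reproduces $\Lambda(t)$ and $\Lambda(-t)$. As $t\to0$, its parameters tend to the posterior mean and variance. We let $t$ diverge instead.

**Definition 1.1.** The posterior has the *tail BvM property* at $t=t_n$ if
$$\sqrt n(\psi_t-\hat\Psi)\to0\quad\text{and}\quad V_t-V\to0\qquad\text{in probability.}$$

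Given the design, $\sqrt n(\hat\Psi-\Psi(f_0))$ is exactly $N(0,V)$. Hence, if $V$ stays away from zero, the tail BvM property implies that
$$I_t=\psi_t\pm z_{1-\gamma/2}\sqrt{V_t/n} \tag{1.3}$$
has asymptotic coverage $1-\gamma$ and the efficient length.

Section 2 describes the priors. Section 3 establishes the tail BvM property. Section 4 shows that ordinary credible intervals fail and that our threshold for $t$ is sharp. Section 5 is a discussion, and the proofs are in Section 6.

## 2 Deep ReLU Networks

With $\sigma(z)=\max(z,0)$, a network with $L$ hidden layers is
$$f(x)=W_{L+1}\,\sigma\big(W_L\cdots\sigma(W_1x+b_1)\cdots+b_L\big)+b_{L+1}.$$
The entries of $(W_l,b_l)_{l\le L}$ are the *deep* parameters, and $(W_{L+1},b_{L+1})$ is the *top* layer. We take $L=\lceil C_L\log n\rceil$. The constant $C_L$ is sufficiently large in terms of $p$, the constant $\lambda$ below, and an upper bound on the Hölder exponents considered.

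### 2.1 Spike-and-Slab Priors

Each hidden layer has $12pN$ nodes, and $T$ denotes the number of deep parameters. Given $N$:

- The number $k\in\{0,\dots,T\}$ of non-zero deep parameters has probability proportional to $e^{-\lambda k}$, for a fixed $\lambda>0$.
- Their positions form a uniformly chosen subset, and their values are independent and uniform on $[-1,1]$.
- The top layer is fully connected, with independent $N(0,1)$ entries.

The **Poisson prior** gives $N$ a zero-truncated Poisson law. This is the adaptive prior of WR20, which we use without restricting $\|f\|_\infty$. The **wide prior** fixes $N=n^2$ and is otherwise identical, so it is equally sparse. Neither prior depends on the functional.

### 2.2 Approximation Classes

Put $D=\lceil2\log_2n\rceil$. A *template of size $J$* is a network with $L-D-1$ hidden layers, no output intercept, and at most $JL$ non-zero parameters, all in $[-1,1]$.

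For $u\in(0,1)$, let $\mathcal A_u(B)$ consist of the functions $g$ with $\|g\|_\infty\le B$ such that, for every integer $1\le J\le n$, some template $g_J$ of size $J$ satisfies
$$\|g-g_J\|_\infty\le BJ^{-(1-u)/(2u)}. \tag{2.1}$$

Theorem 5 of Schmidt-Hieber (2020) states the following for $g$ in an $\alpha$-Hölder ball on $[0,1]^p$, $m\ge1$ and $J$ above a constant. There is a network with no output intercept, depth $O(m)$ and $O(Jm)$ non-zero parameters in $[-1,1]$, whose uniform error is $O(J2^{-m}+J^{-\alpha/p})$. Take $m=\lceil(1+\alpha/p)\log_2n\rceil$ and pad the bottom of the network with identity layers. This shows that the ball lies in $\mathcal A_u(B)$ for $u=p/(2\alpha+p)$ and a constant $B$.

We use the exponent $u$ for $f_0$ and $v$ for $a$. For an $\alpha$-Hölder truth and a $\beta$-Hölder weight,
$$u=\frac p{2\alpha+p},\qquad v=\frac p{2\beta+p}. \tag{2.2}$$
In particular, $v<1/2$ means $\beta>p/2$. The theorems of Section 3 use only (2.1).

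### 2.3 Posterior Concentration

If $f_0\in\mathcal A_u(B)$, both posteriors concentrate on $|f-f_0|^2\lesssim n^u\log^5n$. For Hölder functions this is the minimax rate up to logarithms, as in Polson and Ročková (2018). We need an exponential moment version of this bound, given in Lemmas 6.1 and 6.2.

## 3 Semi-parametric BvM's in the Tails

From now on,
$$t=n^\tau\ \text{ with }\ 0<\tau\le\tfrac12,\qquad h=t/\sqrt n,\qquad \theta_\pm=f_0\pm ha.$$
The design, the truth and the functional may vary with $n$ as long as the constants in the assumptions are fixed. The results are therefore uniform.

For $\theta\in\mathbb R^n$, let
$$A_\theta(f)=\langle\epsilon,f-\theta\rangle-\tfrac12|f-\theta|^2,\qquad Z(\theta)=\log\int e^{A_\theta(f)}\,d\Pi(f).$$
When $\Psi(f)=\langle a,f\rangle/n$, completing the square gives
$$\Lambda(\pm t)=\pm t\sqrt n\,\hat\Psi+\tfrac12t^2V+Z(\theta_\pm)-Z(f_0). \tag{3.1}$$
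Consequently,
$$\sqrt n(\psi_t-\hat\Psi)=\frac{Z(\theta_+)-Z(\theta_-)}{2t},\qquad
V_t-V=\frac{Z(\theta_+)+Z(\theta_-)-2Z(f_0)}{t^2}. \tag{3.2}$$

The change of measure condition behind the usual BvM theorem asks that $Z(\theta_\pm)-Z(f_0)\to0$ for fixed $t$. Moving in the direction $a$ must then be asymptotically free, whereas a sparse prior charges for every new connection. Identity (3.2) asks for much less. The charges for moving by $+ha$ and by $-ha$ need only be $o(t^2)$ and agree to within $o(t)$.

### 3.1 Linear Functionals

**Theorem 3.1.** Assume (1.1) with any design. Let $\Psi(f)=\langle a,f\rangle/n$, $f_0\in\mathcal A_u(B)$ and $a\in\mathcal A_v(B)$, with $u,v\in(0,1)$. The tail BvM property holds at $t=n^\tau$ in each of the following cases:

- **(A)** either prior, with $v<1/2$ and $\tau>u$;
- **(B)** the wide prior, with $v<1/2$;
- **(C)** the wide prior, with $\tau>u$.

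In case (B), the only assumption needed on $f_0$ is $\|f_0\|_\infty\le B$.

*Proof.* See Section 6.4. The main case is (C), where the weight may have arbitrarily little smoothness and $Z(\theta_\pm)$ may be far larger than $t$ in absolute value. We remove the *truth* from both terms by attaching approximations of $f_0$ to unused nodes. What remains is $Z(ha)-Z(-ha)$. These two terms have the same distribution because the prior is symmetric, and Gaussian concentration makes them cancel to order $o(t)$. ∎

**Remark 3.1.** WR20 suggest running a second network in parallel to represent the weight. We use this device for the weight in (B) and for the truth in (C). A related argument, that a network which cannot be improved by a small addition has residuals nearly orthogonal to small networks, appears in Błasiok et al. (2024).

When $a$ is known, $\hat\Psi=\langle a,Y\rangle/n$ can be computed directly. The next two theorems concern weights that are unknown. Formula (1.2) does not use them.

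### 3.2 Non-linear Functionals

**Theorem 3.2.** Assume (1.1), $f_0\in\mathcal A_u(B)$ and $a\in\mathcal A_v(B)$. Suppose that, for all $f$,
$$\big|n\{\Psi(f)-\Psi(f_0)\}-\langle a,f-f_0\rangle\big|\le B|f-f_0|^2.$$
If $u<1/2$, $\tau<1/4$ and one of (A)–(C) holds, then the tail BvM property holds at $t=n^\tau$.

*Proof.* See Section 6.5. ∎

This covers $\Psi(f)=n^{-1}\sum_i\phi(x_i,f(x_i))$ when $\phi$ has a bounded second derivative in its last argument. The weight is then $a(x)=\partial_2\phi(x,f_0(x))$. The two functionals of WR20 correspond to $\phi(x,z)=z$ and $\phi(x,z)=z^2$.

### 3.3 Unknown Weights and Treatment Effects

Now let the covariates $X_i$ be i.i.d. from an unknown law and independent of the noise. Let $m(x;g)$ be linear in $g$. Suppose that, for all bounded measurable $g$,
$$\|m(\cdot;g)\|_\infty\le B\|g\|_\infty,\qquad \mathbb E\,m(X;g)^2\le B\,\mathbb E\,g(X)^2,\qquad \mathbb E\,m(X;g)=\mathbb E\,a(X)g(X). \tag{3.3}$$
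Thus $a$ is the Riesz representer, as in Chernozhukov, Newey and Singh (2022). Fix $F$ with $\|f_0\|_\infty\le F-1$, let $\bar f$ be $f$ clipped to $[-F,F]$, and put
$$\Psi(f)=\frac1n\sum_{i=1}^n m(X_i;\bar f). \tag{3.4}$$

**Theorem 3.3.** Assume (3.3), $f_0\in\mathcal A_u(B)$ and $a\in\mathcal A_v(B)$. If $u<1/2$, $\tau<\min\{1/2,1/(4v)\}$ and one of (A)–(C) holds, then (3.4) has the tail BvM property at $t=n^\tau$. In particular,
$$\psi_t=\frac1n\sum_{i=1}^n\big\{m(X_i;f_0)+a(X_i)(Y_i-f_0(X_i))\big\}+o_P(n^{-1/2}). \tag{3.5}$$

*Proof.* See Section 6.5. ∎

For treatment effects, let $X=(S,U)\in\{0,1\}\times[0,1]^d$, where $S$ is the treatment indicator. Let $e(U)=\mathbb P(S=1\mid U)$ and $m(X;g)=g(1,U)-g(0,U)$. Under unconfoundedness, $\Psi(f_0)$ is the average treatment effect at the observed covariates.

**Corollary 3.1.** Let $f_0(0,\cdot)$ and $f_0(1,\cdot)$ lie in an $\alpha$-Hölder ball. Let $e$ lie in a $\beta$-Hölder ball and stay away from $0$ and $1$. Put $u=d/(2\alpha+d)$ and $v=d/(2\beta+d)$. Then (3.5) holds, and $I_t$ covers $\Psi(f_0)$ with probability tending to $1-\gamma$, in each of these cases:

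1. either prior, with $\alpha,\beta>d/2$ and $u<\tau<1/2$;
2. the wide prior, with $u<\tau<\min\{1/2,1/(4v)\}$;
3. the wide prior and $\tau=1/4$, with either $\alpha,\beta>d/2$, or $\alpha>3d/2$ and any $\beta>0$.

The range in case 2 is non-empty exactly when $\alpha>d/2$ and $(2\alpha+d)(2\beta+d)>4d^2$.

**Remark 3.2.** The sum in (3.5) is the augmented inverse probability weighted estimator with both nuisance functions known. Hence $\psi_t$ is also efficient for the population effect.

Doubly robust methods (Chernozhukov et al., 2018; Farrell, Liang and Misra, 2021) and their Bayesian versions usually ask that the product of two estimation rates be $o(n^{-1/2})$. At minimax rates this reads $u+v<1$. For $u<1/2$, our condition $uv<1/4$ is strictly weaker. Some purpose-built frequentist estimators need still less Hölder smoothness (Robins et al., 2017; Hirshberg and Wager, 2021).

## 4 Failure of Credible Intervals

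The results of this section hold under either prior, with a fixed design and $\Psi(f)=\langle a,f\rangle/n$. Credible intervals are equal-tailed and have a fixed level.

**Theorem 4.1.**

(i) Let $a$ be bounded, let $a_0=\langle a,1\rangle/n$, and suppose that $\liminf|a-a_0|^2/n>0$. Then the BvM theorem fails at $f_0=0$. At $f_0=c(a-a_0)/\sqrt n$, the coverage of the credible interval tends to zero as $n\to\infty$ and then $c\to\infty$.

(ii) Let the design be the regular grid in $[0,1]^p$, and let $\alpha>0$ and $0<\beta<p/2$. There are sequences $f_0$ and $a$, with $\alpha$- and $\beta$-Hölder norms at most $2$ and $V\to1$, such that for some $c>0$,
$$\Pi\Big(\Psi(f)\le\Psi(f_0)-c\,n^{-\frac{\alpha+\beta}{2\alpha+p}}(\log n)^{-\frac{3(\alpha+\beta)}p}\ \Big|\ Y\Big)\to1\quad\text{in probability.}$$

*Proof.* See Section 6.6. Part (i) is an instance of the Hodges phenomenon for sparse procedures (Leeb and Pötscher, 2008). ∎

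The exponent $(\alpha+\beta)/(2\alpha+p)$ in (ii) is less than $1/2$. Take $\alpha>p/2$ and the wide prior. Along these sequences, credible intervals have coverage tending to zero. By Theorem 3.1(C), the interval (1.3) with $\tau>u$, computed from the same posterior, has asymptotically exact coverage.

The next theorem shows that one must go this far into the tails.

**Theorem 4.2.** Let the design be the regular grid, and define $u,v$ by (2.2). Suppose that $v>1/2$ and $\tau<u$, so that $\omega=\min(u,2\tau v)>\tau$. There are sequences $f_0$ and $a$, with Hölder norms as in Theorem 4.1(ii) and $V\to1$, such that for some $c>0$,
$$\mathbb P\big(\sqrt n(\psi_t-\hat\Psi)\le-c\,n^{\omega-\tau}\big)\to1.$$
The coverage of $I_t$ then tends to zero.

*Proof.* See Section 6.7. ∎

For the wide prior, the condition "$v<1/2$ or $\tau>u$" is therefore necessary and sufficient for the tail BvM property uniformly over Hölder balls and designs, apart from the boundary cases.

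## 5 Discussion

The no-bias condition cannot hold in general for adaptive sparse deep learning priors, but efficient inference does not require it. It can be replaced by a comparison of the two tails of one posterior. This gives inference for the weighted averages and treatment effects proposed by WR20, with priors chosen for estimating the regression function.

Since $\Lambda'(s)/\sqrt n$ is the mean of $\Psi(f)$ under the posterior tilted by $e^{s\sqrt n\Psi(f)}$, the centre $\psi_t$ is the average of these means over $s\in[-t,t]$. It could therefore be approximated by path sampling (Gelman and Meng, 1998). We prove nothing about the cost of that computation.

Several questions remain. We do not know whether (B) and (C) hold for the Poisson prior, or whether $uv<1/4$ is necessary in Section 3.3. The counterexamples in Theorems 4.1(ii) and 4.2 vary with $n$. Finally, our proofs use Gaussian noise with known variance.

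## References

- Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T. and Nakkiran, P. (2024). Loss minimization yields multicalibration for large neural networks. *ITCS*.
- Breunig, C., Liu, R. and Yu, Z. (2025). Double robust Bayesian inference on average treatment effects. *Econometrica*.
- Castillo, I. and Egels, P. (2025). Posterior and variational inference for deep neural networks with heavy-tailed weights. *JMLR*.
- Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.*
- Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.*
- Chernozhukov, V., Newey, W. and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. *Econometrica*.
- Eichelsbacher, P. and Ganesh, A. (2002). Moderate deviations for Bayes posteriors. *Scand. J. Statist.*
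- Farrell, M., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. *Econometrica*.
- Franssen, S. and Szabó, B. (2022). Uncertainty quantification for nonparametric regression using empirical Bayesian neural networks. arXiv:2204.12735.
- Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants. *Statist. Sci.*
- Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.*
- Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.*
- Leeb, H. and Pötscher, B. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics*.
- Murphy, S. and van der Vaart, A. (2000). On profile likelihood. *JASA*.
- Ohn, I. (2026). Adaptive deep credible sets. arXiv:2612.34116.
- Polson, N. and Ročková, V. (2018). Posterior concentration for sparse deep learning. *NeurIPS*.
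- Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.*
- Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.*
- Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.*
- Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*
- Wang, Y. and Ročková, V. (2020). Uncertainty quantification for sparse deep learning. *AISTATS*.
- Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. *JRSS B*.

## 6 Supplemental Material

### 6.1 Rudiments

Throughout, $n$ is large, and $c,C>0$ depend only on the fixed constants in the priors and assumptions. "With high probability" (w.h.p.) means with probability tending to one, uniformly.

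Write $\Pi_\theta$ and $\mathbb E_\theta$ for the posterior, and its expectation, given the data $\theta+\epsilon$. Put
$$M(y)=\log\int e^{-|y-f|^2/2}\,d\Pi(f),\qquad\text{so that}\qquad Z(\theta)=M(\theta+\epsilon)+|\epsilon|^2/2.$$
Under either prior, $\Pi(k=0)\ge1-e^{-\lambda}$ and $\Pi(k\ge j)\le e^{-\lambda j}$. A network with $k=0$ equals its intercept. Hence
$$\Pi(\|f-b\|_\infty\le1/n)\ge n^{-2}\qquad\text{for every constant }b\in[-1,1]. \tag{6.1}$$

**Perturbing parameters.** Consider two networks whose non-zero parameters lie in a common set of $j$ positions, are bounded by $R\ge1$, and differ by at most $\delta$. By induction, the nodes in layer $l$ are bounded by $(jR)^l$ and differ by at most $l\delta(jR)^l$. Thus, for a suitable $\delta_n=e^{-C\log^2n}$,
$$j,R\le n^3\ \text{ and }\ \delta\le\delta_n\quad\Longrightarrow\quad\|f-f'\|_\infty\le n^{-3}. \tag{6.2}$$

**Amplifying a template.** Let $g$ be a template of size $J$, and let $|z|\le n^2$. Append a layer containing two copies of each of $\sigma(\pm z2^{-D}g)$. Then append $D$ layers of four nodes, in which each node adds the two copies of its own sign from the layer below. With top weights $(1,0,-1,0)$, the output is $zg$. This *amplified template* has $L$ hidden layers, at most $5JL$ nodes and at most $12JL$ deep parameters, all in $[-1,1]$.

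**Nets.** Let $\kappa(f)$ be the least integer $j\ge1$ such that $k\le j$ and all top parameters are bounded by $nj$. The geometric and Gaussian tails give $\Pi(\kappa>j)\le2e^{-\lambda j}$, so
$$\int e^{\lambda\kappa/2}\,d\Pi\le C. \tag{6.3}$$
Suppose that $\kappa\le j\le n$. Delete the nodes with no incoming non-zero parameter, which vanish identically, and relabel the rest. At most $j$ nodes per layer remain. There are then at most $n^{Cj}$ connectivity patterns, each with at most $2j+1$ parameters bounded by $n^2$. By (6.2), the set $\{\kappa\le j\}$ has an $n^{-3}$-net $\mathcal N_j$ in supremum norm with
$$\log\#\mathcal N_j\le Cj\log^2n. \tag{6.4}$$

### 6.2 Posterior Concentration Rate

For $K\ge\log n$, call a non-random vector $\theta$ *$K$-supported* if $\Pi(|f-\theta|^2\le K)\ge e^{-K}$.

**Lemma 6.1.** Let $f_0\in\mathcal A_u(B)$ and $a\in\mathcal A_v(B)$. Under either prior:

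- $f_0$ and $\theta_\pm$ are $K$-supported with $K=C(n^u+t^{2v})\log^3n$;
- $\pm ha$ are $K$-supported with $K=Ct^{2v}\log^3n$.

*Proof.* Let $g$ be a template of size $J\le2n$, amplified with $z=1$. Under the Poisson prior, the event $N=JL$ has probability at least $e^{-CJL\log n}$. For this width, and for the wide prior, $T\le n^5$.

The pattern of the amplified template therefore has probability at least $c(e^{-\lambda}/T)^{12JL}$. Given the pattern, its deep parameters, its four top weights and the intercept are within $\delta_n$ of their targets with probability at least $(c\delta_n)^{12JL+5}$. By (6.2),
$$\Pi(\|f-g\|_\infty\le n^{-3})\ge e^{-CJ\log^3n}.$$

Now take $J_1=\lceil n^u\rceil$ and $J_2=\lceil t^{2v}\rceil$. By (2.1),
$$|f_0-(f_0)_{J_1}|^2\le B^2n^u,\qquad |ha-ha_{J_2}|^2\le B^2t^{2v}.$$
Since $h\le1$, the function $(f_0)_{J_1}\pm ha_{J_2}$ is a template of size $J_1+J_2$. Apply the bound above to this template and to each of its two summands. ∎

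The next lemma is a variant of standard prior mass and entropy arguments (Ghosal and van der Vaart, 2007). Put
$$Q_\theta(f)=|f-\theta|^2+\kappa(f)\log^2n.$$

**Lemma 6.2.** There is $\eta=c/\log^2n$ such that the following holds under either prior. If $\theta$ is $K$-supported, then w.h.p.
$$-3K\le Z(\theta)\le\log n,\qquad \log\mathbb E_\theta e^{\eta Q_\theta}\le4K,\qquad \Pi_\theta(Q_\theta>5K/\eta)\le e^{-K}. \tag{6.5}$$
Moreover, $\Pi_\theta(\mathcal S)\to0$ in probability for any non-random sets $\mathcal S$ with $\Pi(\mathcal S)\le e^{-4K}$.

*Proof.* Apply Jensen's inequality to the prior restricted to $\{|f-\theta|^2\le K\}$. This gives $Z(\theta)\ge-3K/2+G$, where $G$ is a centred Gaussian variable of variance at most $K$. The lower bound on $Z$ follows. The identity $\mathbb E\int_{\mathcal S}e^{A_\theta}d\Pi=\Pi(\mathcal S)$ and Markov's inequality give the upper bound on $Z$ and the last assertion.

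For a fixed vector $w$, we have $\mathbb P(\langle\epsilon,w\rangle>|w|^2/8+x)\le e^{-x/4}$. Take a union bound over the nets (6.4), and work on the event $|\epsilon|^2\le2n$. W.h.p., simultaneously for all networks,
$$A_\theta(f)\le-\tfrac14|f-\theta|^2+C_1\kappa(f)\log^2n.$$
For $\kappa>n$, this follows directly from $\langle\epsilon,w\rangle\le|w|^2/4+|\epsilon|^2$.

Choose $\eta=\lambda/\{2(4C_1+1)\log^2n\}$, and apply the last display to $4\eta A_\theta$. We obtain
$$A_\theta+\eta Q_\theta\le(1-4\eta)A_\theta+\lambda\kappa/2.$$
Since $\mathbb E\,e^{(1-4\eta)A_\theta(f)}\le1$, (6.3) and Markov's inequality give $\int e^{A_\theta+\eta Q_\theta}d\Pi\le n$ w.h.p. Dividing by $e^{Z(\theta)}\ge e^{-3K}$ gives the second bound in (6.5). The third follows from the second by Markov's inequality. ∎

### 6.3 Preparations for Main Theorems

The following two lemmas are deterministic and concern the wide prior.

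**Lemma 6.3.** Let $g$ be a template of size $J\le2n$, and let $M(y)\ge-n^{3/2}$. For all $|z|\le n^2$,
$$|M(y+zg)-M(y)|\le CJ\log^3n.$$

*Proof.* We prove that $M(y+zg)\ge M(y)-CJ\log^3n$ whenever $M(y)\ge-2n^{3/2}$. Applying this bound again at $y+zg$, with $-z$ in place of $z$, gives the reverse inequality.

Let $\mathcal H=\{k\le n^2,\ |y-f|\le n\}$. Its complement contributes at most $e^{-\lambda n^2}+e^{-n^2/2}$ to $e^{M(y)}$. Hence $\mathcal H$ contributes at least half.

*Step 1: finding unused nodes.* Place the amplified template for $zg$ on a fixed set $\mathcal V$ of nodes. Let $\mathcal H_0\subset\mathcal H$ consist of the networks in which no non-zero deep parameter enters or leaves $\mathcal V$.

A network in $\mathcal H$ uses at most $n^2$ of the $w=12pn^2$ nodes in each layer. A uniformly random relabelling within layers therefore moves it into $\mathcal H_0$ with probability at least $w^{-\#\mathcal V}$. Relabelling preserves the prior and the function, so
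$$\int_{\mathcal H_0}e^{-|y-f|^2/2}\,d\Pi\ge\tfrac12w^{-5JL}e^{M(y)}.$$

*Step 2: attaching the template.* Add the $k_g\le12JL$ deep positions of the amplified template to a pattern occurring in $\mathcal H_0$. This map on patterns is injective. It multiplies the prior probability of the pattern by
$$e^{-\lambda k_g}\binom Tk\Big/\binom T{k+k_g}\ge(e^{-\lambda}/T)^{k_g}.$$

Given the enlarged pattern, the network is a sum $f+\tilde g$ of two independent parts. The part $f$ has the same law as under the original pattern, because the nodes in $\mathcal V$ were identically zero there. By (6.2), $\|\tilde g-zg\|_\infty\le n^{-3}$ with probability at least $(c\delta_n)^{k_g+4}$. On this event, if $|y-f|\le n$, then
$$|y+zg-f-\tilde g|^2\le|y-f|^2+1.$$
Summing over patterns gives
$$e^{M(y+zg)}\ge c\,w^{-5JL}(e^{-\lambda}/T)^{k_g}(c\delta_n)^{k_g+4}e^{M(y)}\ge e^{M(y)-CJ\log^3n}.\qquad∎$$

**Lemma 6.4.** Let $g\in\mathcal A_u(B)$ with $u<1/2$. Let $|b|\le1$ and $s=|b|\sqrt n\ge1$. For any fixed $C_0$, uniformly over $|y|\le C_0\sqrt n$,
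$$|M(y+bg)-M(y)|\le Cs^{2u}\log^3n.$$

*Proof.* By (6.1), $M\ge-Cn$ on any ball about the origin of radius $O(\sqrt n)$. So Lemma 6.3 applies at every point of such a ball. We first derive two gradient bounds there.

The vector $\nabla M(y)$ is the posterior mean of $f-y$ given the data $y$. The posterior mean of $e^{|f-y|^2/2}$ is $e^{-M(y)}$. Jensen's inequality therefore gives
$$|\nabla M(y)|^2\le-2M(y)\le Cn. \tag{6.6}$$

Next, $M(y)+|y|^2/2$ is convex, so
$$M(y\pm zw)\ge M(y)\pm z\langle\nabla M(y),w\rangle-z^2|w|^2/2.$$
Suppose that $|w|\le\rho$ and that $M(y\pm zw)\le M(y)+K$ for $z=\sqrt K/\rho$. It follows that
$$|\langle\nabla M(y),w\rangle|\le\tfrac32\rho\sqrt K. \tag{6.7}$$

Put $r=(1-u)/(2u)>1/2$ and $J_i=2^i\lceil s^{2u}\rceil$. Let $I$ be the first index for which $J_I>n/2$ or $J_I^r\ge n$. Then $J_I\le n$. Decompose
$$g=g_{J_0}+\sum_{i<I}d_i+(g-g_{J_I}),\qquad d_i=g_{J_{i+1}}-g_{J_i}.$$
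We add $b$ times these terms to $y$, one at a time. All the segments traversed lie in a ball of radius $O(\sqrt n)$.

*The first term* changes $M$ by at most $Cs^{2u}\log^3n$, by Lemma 6.3.

*The increments.* Each $d_i$ is a template of size $3J_i\le2n$, and $|bd_i|\le\rho_i=2BsJ_i^{-r}$. With $K_i=CJ_i\log^3n$, we have $|b|\sqrt{K_i}/\rho_i\le n^2$. Lemma 6.3 thus permits (6.7) with $w=bd_i$. Integrating along the segments, the increments change $M$ by at most
$$C\,s\log^{3/2}n\sum_{i\ge0}J_i^{1/2-r}\le C\,sJ_0^{1/2-r}\log^{3/2}n\le Cs^{2u}\log^{3/2}n.$$

*The last term* changes $M$ by at most $C\sqrt n\,sJ_I^{-r}$, by (6.6). If $J_I^r\ge n$, this is at most $C$. If $J_I>n/2$, it is at most $Csn^{1/2-r}\le CsJ_0^{1/2-r}\le Cs^{2u}$. ∎

### 6.4 Proof of Theorem 3.1

We verify that both ratios in (3.2) tend to zero. Recall that $|\epsilon|^2\le2n$ w.h.p.

*Case (A).* By Lemmas 6.1 and 6.2, each of $Z(f_0)$ and $Z(\theta_\pm)$ is $O((n^u+t^{2v})\log^3n)=o(t)$ w.h.p.

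*Case (B).* Apply Lemma 6.4 with $g=a$, $b=\pm h$ and $y=Y$. It gives $|Z(\theta_\pm)-Z(f_0)|\le Ct^{2v}\log^3n=o(t)$.

*Case (C).* By Lemmas 6.1 and 6.2, the three values of $Z$ are $O((n^u+t^{2v})\log^3n)=o(t^2)$ w.h.p. This proves $V_t-V\to0$.

For the centre, note that $u<\tau\le1/2$. Apply Lemma 6.4 with $g=f_0$, $b=1$ and $y=\pm ha+\epsilon$:
$$|Z(\theta_\pm)-Z(\pm ha)|\le Cn^u\log^3n=o(t). \tag{6.8}$$

It remains to compare $Z(ha)$ and $Z(-ha)$. Let $\rho^2=Ct^{2v}\log^5n$ with $C$ large, and define the non-random function
$$H(y)=\log\int_{|f-ha|\le\rho}\exp\big\{\langle y,f-ha\rangle-\tfrac12|f-ha|^2\big\}\,d\Pi(f).$$
By Lemmas 6.1 and 6.2, w.h.p. $\Pi_{\pm ha}(|f\mp ha|\le\rho)\ge1/2$. Changing the sign of the top layer shows that the prior is invariant under $f\mapsto-f$. Therefore, w.h.p.,
$$|Z(ha)-H(\epsilon)|\le\log2,\qquad |Z(-ha)-H(-\epsilon)|\le\log2.$$

The function $H$ is $\rho$-Lipschitz. By the Gaussian Poincaré inequality, $H(\epsilon)$ and $H(-\epsilon)$ each have variance at most $\rho^2$. They also have the same mean. Hence
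$$Z(ha)-Z(-ha)=O_P(t^v\log^{5/2}n)=o_P(t),$$
because $v<1$. Together with (6.8), this completes the proof. ∎

### 6.5 Proofs of Theorems 3.2 and 3.3 and Corollary 3.1

Put $\mathcal R(f)=n\{\Psi(f)-\Psi(f_0)\}-\langle a,f-f_0\rangle$. Tilting the posterior by $e^{\pm h\langle a,f\rangle}$ turns it into $\Pi_{\theta_\pm}$. So (3.1) holds for a general $\Psi$ with the additional term
$$\Delta_\pm=\log\mathbb E_{\theta_\pm}e^{\pm h\mathcal R(f)}.$$
By Theorem 3.1, applied conditionally on the design, it suffices to show that $\Delta_\pm=o_P(t)$.

We will verify that w.h.p., for both signs and all networks,
$$|\mathcal R(f)|\le CQ_{\theta_\pm}(f)+r_n,\qquad r_n=o(\sqrt n). \tag{6.9}$$
Assume this for now. Both theorems have $\tau<1/2$, so $Ch\le\eta$. Jensen's inequality and Lemmas 6.1 and 6.2 give
$$|\Delta_\pm|\le hr_n+\log\mathbb E_{\theta_\pm}e^{ChQ_{\theta_\pm}}
\le hr_n+\frac{Ch}\eta\log\mathbb E_{\theta_\pm}e^{\eta Q_{\theta_\pm}}
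\le t\,\frac{r_n+C(n^u+t^{2v})\log^5n}{\sqrt n}.$$
This is $o(t)$, because $u<1/2$ and $2\tau v<1/2$ in both theorems.

**Theorem 3.2.** We have $|\mathcal R(f)|\le B|f-f_0|^2\le2B|f-\theta_\pm|^2+2B^3t^2$. Since $\tau<1/4$, this is (6.9). ∎

**Theorem 3.3.** Let $\theta$ be either of $\theta_\pm$, and put
$$\mathbb G(g)=\sum_i\{m(X_i;g)-a(X_i)g(X_i)\}.$$
By linearity,
$$\mathcal R(f)=\mathbb G(\bar f-\theta)\pm h\,\mathbb G(a)+\langle a,\bar f-f\rangle.$$

By (3.3), the summands of $\mathbb G(a)$ are centred and bounded. Thus $|h\mathbb G(a)|\le t\log n=o(\sqrt n)$ w.h.p.

Since $h\to0$, we have $\|\theta\|_\infty\le F-1/2$. Pointwise, therefore, $|\bar f(x)-f(x)|\le2(f(x)-\theta(x))^2$. The last term is then at most $2B|f-\theta|^2$ in absolute value.

For the first term, fix $g$ with $\|g\|_\infty\le2F$. By (3.3) and Bernstein's inequality, with probability at least $1-3e^{-x}$,
$$|\mathbb G(g)|\le C\{n\,\mathbb Eg(X)^2+x\}\quad\text{and}\quad n\,\mathbb Eg(X)^2\le2|g|^2+Cx.$$
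Apply this to $g=\bar f-\theta$ for all $f\in\mathcal N_j$ and $j\le n$, with $x=Cj\log^2n$. Clipping is a contraction, and $|\mathbb G(g)-\mathbb G(g')|\le2Bn\|g-g'\|_\infty$. Hence, w.h.p.,
$$|\mathbb G(\bar f-\theta)|\le C\{|f-\theta|^2+\kappa(f)\log^2n\}$$
for every network with $\kappa\le n$. For $\kappa>n$, the same bound holds because the left side is at most $Cn$. This proves (6.9). ∎

**Corollary 3.1.** Overlap gives (3.3) with
$$a(S,U)=\frac S{e(U)}-\frac{1-S}{1-e(U)}.$$
Also $V\ge1$, and both sections of $a$ lie in a $\beta$-Hölder ball.

Approximate the two sections of $f_0$, or of $a$, by networks $g_0,g_1$ on $[0,1]^d$ as in Section 2.2, using one layer fewer. Let the fixed integer $q$ bound both networks. On $\mathcal X=\{0,1\}\times[0,1]^d$,
$$Sg_1=\sigma(g_1-q(1-S))-\sigma(-g_1-q(1-S)),$$
and similarly for $(1-S)g_0$. Carrying $S$ through the layers and making $q$ copies of $S$ and $1-S$ takes $O(L)$ parameters in $[-1,1]$. Hence $f_0\in\mathcal A_u(B)$ and $a\in\mathcal A_v(B)$ for the stated exponents and a constant $B$.

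Now apply Theorem 3.3. Case 1 uses (A), case 2 uses (C), and case 3 uses (B) or (C). ∎

### 6.6 Proof of Theorem 4.1

We first recover the result of WR20 for a constant weight, in the form we need. Given the other parameters, Gaussian conjugacy shows that $\langle1,f-Y\rangle+b_{L+1}$ has posterior law $N(0,n+1)$. If $f_0$ is $K$-supported with $K=o(n)$, Lemma 6.2 gives $\Pi(|b_{L+1}|>4\sqrt K\mid Y)\to0$. Thus, under the posterior and in probability,
$$\langle1,f-Y\rangle/\sqrt n\rightsquigarrow N(0,1). \tag{6.10}$$

**Part (i).** A non-constant network has $k\ge L$. For $C_L\ge1/\lambda$, this event has prior probability at most $1/n$. Integrating over the intercept on $\{k=0\}$ gives $e^{Z(0)}\ge(1-e^{-\lambda})(n+1)^{-1/2}$. So at $f_0=0$, the expected posterior mass of non-constant networks is $O(n^{-1/2})$.

Let $\bar Y$ be the sample mean. By (6.1) and (6.10), the posterior of $\sqrt n\Psi(f)$ is asymptotically $N(a_0\sqrt n\bar Y,a_0^2)$. Since $V-a_0^2$ stays away from zero, the BvM theorem fails.

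For fixed $c$, contiguity gives the same approximation at $f_0=c(a-a_0)/\sqrt n$. There $\sqrt n\bar Y$ is still $N(0,1)$, whereas $\sqrt n\Psi(f_0)=c|a-a_0|^2/n$. Letting $c\to\infty$ proves the claim about coverage.

**Part (ii).** Let $J=o(n)$ be the $p$th power of an integer, and divide $[0,1]^p$ into $J$ equal cubes. Put a rescaled copy $\varphi_j$ of a fixed smooth bump inside cube $j$, and set
$$G_\xi=\sum_j\xi_j\varphi_j,\qquad \xi\in\{\pm1\}^J.$$
Choose the height of the bump so that $J^{-\alpha/p}G_\xi$ and $J^{-\beta/p}G_\xi$ have $\alpha$- and $\beta$-Hölder norms at most one. On the regular grid, $|\varphi_j|^2\asymp n/J$.

Take $J\asymp n^u\log^3n$, with $u$ as in (2.2), and
$$f_0=J^{-\alpha/p}G_\xi,\qquad a=1+J^{-\beta/p}G_\xi.$$
The quantity $E=|f_0|^2\asymp nJ^{-2\alpha/p}$ does not depend on $\xi$, and $\log n\ll E\le n^u$. By (6.1), $f_0$ is $2E$-supported. By (6.5), the posterior concentrates on $|f|^2\le CE\log^2n$.

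Consider
$$\mathcal S_\xi=\{f:\ |f|^2\le CE\log^2n,\ \langle f_0,f\rangle\ge E/2\}.$$
Fix $f$ with $|f|^2\le CE\log^2n$, and draw $\xi$ uniformly. Then $\langle f_0,f\rangle$ is a Rademacher sum whose squared coefficients add up to at most $C(E/J)|f|^2$. Hoeffding's inequality gives $\mathbb P_\xi(f\in\mathcal S_\xi)\le e^{-cJ/\log^2n}$. By Fubini's theorem, some $\xi$ satisfies
$$\Pi(\mathcal S_\xi)\le e^{-cJ/\log^2n}\le e^{-8E}.$$

Fix this $\xi$. By Lemma 6.2, the posterior mass of $\mathcal S_\xi$ tends to zero. So with posterior probability tending to one, $\langle f_0,f-f_0\rangle\le-E/2$, and hence
$$\langle a-1,f-f_0\rangle/n\le-cJ^{-(\alpha+\beta)/p}.$$
By (6.10), $\langle1,f-f_0\rangle/n$ is of order $n^{-1/2}$. This is negligible in comparison, because $\beta<p/2$. ∎

### 6.7 Proof of Theorem 4.2

Let $J$ be the largest $p$th power not exceeding $n^\omega$, and put $\delta=\sqrt{J/n}$. With $G_\xi$ as above, take
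$$f_0=\delta G_\xi,\qquad a=1+(\delta/h)G_\xi.$$
The inequality $J\le n^u$ gives $\delta\le J^{-\alpha/p}$, and $J\le t^{2v}$ gives $\delta/h\le J^{-\beta/p}$. The Hölder bounds therefore hold, and $V\to1$. Moreover,
$$\theta_-=-h,\qquad \theta_+=h+2\delta G_\xi.$$
By (6.1) and Lemma 6.2, w.h.p. $|Z(\theta_-)|\le6\log n$ and $|Z(\theta_+)|+|Z(f_0)|\le CJ$. Since $J=o(t^2)$, (3.2) gives $V_t\to1$.

Let $q_\xi$ be the density of $N(h+2\delta G_\xi,I_n)$, and let $q$ be the prior predictive density of the data. Then $\mathbb Ee^{Z(\theta_+)/2}=\int\sqrt{qq_\xi}$. For independent uniform $\xi$ and $\xi'$, the Cauchy–Schwarz inequality gives
$$\Big(\mathbb E_\xi\int\sqrt{qq_\xi}\Big)^2\le\mathbb E_{\xi,\xi'}\int\sqrt{q_\xi q_{\xi'}}
=\prod_{j=1}^J\frac{1+e^{-2\delta^2|\varphi_j|^2}}2\le e^{-2c_1J}$$
for some $c_1>0$, because $\delta^2|\varphi_j|^2\asymp1$.

Choose $\xi$ with $\mathbb Ee^{Z(\theta_+)/2}\le e^{-c_1J}$. By Markov's inequality, $Z(\theta_+)\le-c_1J$ w.h.p. Then (3.2) yields
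$$\sqrt n(\psi_t-\hat\Psi)\le\frac{-c_1J+6\log n}{2t}\le-c\,n^{\omega-\tau}.$$
Since $V_t\to1$ and $\sqrt n(\hat\Psi-\Psi(f_0))=O_P(1)$, the coverage of $I_t$ tends to zero. ∎
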